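# Flat Zeros and Global Acceleration for Monotone Equation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Jordan showed that a first-order method solves a monotone equation $F(x)=0$ at the rate $\|F(x)\|=O(k^{-p/2})$ if $F$ is *$p$th-order strongly Lipschitz continuous*. This condition is imposed at every point, and it forces $F$ to vanish to order $p$ at its zeros. We ask how much acceleration comes from such flatness alone, assumed at a single, unknown zero.

If $F$ is $p$th-order Lipschitz continuous and flat at one zero, we prove that the optimal dimension-free rate of deterministic first-order methods is $k^{-p/2}$, up to logarithmic factors. For example, if $F$ is third-order Lipschitz continuous and its Jacobian vanishes at one solution, the optimal exponent is $3/2$ rather than $1$. If $F$ is flat and merely continuous, the optimal rate is $k^{-(p-1)/2}$, up to a constant. Neither of the methods attaining these rates uses extrapolation.

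## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, so that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. The monotone equation (ME) problem asks for a point $x^\star$ with $F(x^\star)=0$. Throughout, we assume that such a point lies within a known distance $R$ of the initial point $x_0$, and we measure accuracy by the residue $\|F(x)\|$.

For Lipschitz operators, the best residue that can be guaranteed after $k$ evaluations is of order $1/k$ [YR21]. The hard instances are affine, so higher-order smoothness alone does not help first-order methods. Building on [WMW19], Lin and Jordan [LJ22] found a condition that does help. They call $F$ *$p$th-order Lipschitz continuous* if $D^{(p-1)}F$ is $L$-Lipschitz, and *strongly* so if, in addition,
$$\|D^{(m)}F(x)[F(x)]^m\|\le L\|F(x)\|^{m+1-m/p}\qquad\text{for all }x\text{ and }1\le m\le p-1. \tag{1.1}$$
Under this condition, a discretization of their accelerated rescaled gradient system has rate $O(k^{-p/2})$ [LJ22, Theorem 3.4].

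Their proof applies (1.1) at every iteration. As we will see, (1.1) also implies that $\|F(x)\|\le L\|x-x^\star\|^p$, a property that we call *flatness*. Flatness seems much weaker: it says little far from $x^\star$, and in high dimension a method may never come close to $x^\star$. This raises the following question.

> *Is flatness at one zero enough for global acceleration, and what is the best rate that it allows?*

**Our Contributions.**

1. We show that if $\|F\|\le\epsilon$ on a ball of radius $\rho$ around $x^\star$, then a point with residue at most $4\epsilon$ can be found in $\tilde O(R^2/\rho^2)$ evaluations (Theorem 3.2). The Lipschitz constant enters only through a logarithm. For flat, $p$th-order Lipschitz operators this gives the rate $\tilde O(k^{-p/2})$ without (1.1).

2. We prove a matching lower bound $\Omega(k^{-p/2})$ for all deterministic methods (Theorem 3.4). It holds even for $C^\infty$ operators that vanish on a neighborhood of $x^\star$.

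3. When no modulus of continuity is prescribed, we show that the optimal rate is $\Theta(k^{-(p-1)/2})$ and is attained by plain normalized steps (Theorems 3.1 and 3.5). The same construction shows that Theorem 3.2 needs some power of the logarithm.

**Additional Related Works.** In convex minimization, the objective gap of the normalized subgradient method is controlled by the growth of the function at a minimizer [Sho85, Gri19]. Optimal methods under such growth bounds appear in [GTD22]. These arguments rely on function values, which an ME problem does not have.

The closest work on operators is that of Rudomanov, Fomin, Gasnikov and Stonyakin [RFGS26], on $(L_0,L_1)$-Lipschitz equations. The first stage of their method takes long normalized steps, and it is analyzed by testing monotonicity against a point near $x^\star$. Lemma 2.4 and Theorem 3.1 below are their argument, written for a general growth function. That argument yields the exponent $(p-1)/2$. To our knowledge, the exponent $p/2$ under flatness and both lower bounds are new.

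Our restart scheme is inspired by recursive regularization in stochastic optimization [All18, CL24]. Its analysis uses the ergodic $\varepsilon$-enlargement certificates of [BSS99, MS10]. For methods that evaluate derivatives of $F$ up to order $p-1$, the optimal exponent is now known to be $(3p-1)/2$ [ZWZ+26, ZCP+26, JY26]. Our methods evaluate only $F$.

**Organization.** Section 2 relates flatness to (1.1) and examines its effect in continuous time. Section 3 presents the algorithms and the main results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists what remains open.

**Notation.** We use the Euclidean norm for vectors and the operator norm for matrices and tensors. The closed ball with center $x$ and radius $\rho$ is $\mathbb B(x,\rho)$, and $t_+=\max\{t,0\}$. The standard basis vectors are $e_i$, and $E_i=\operatorname{span}\{e_1,\dots,e_i\}$, with $E_0=\{0\}$. The positive constants $c,C$ are absolute, while $c_p,C_p,C_j$ depend only on their index. Their values may change from line to line. The notation $\tilde O$ hides logarithmic factors.

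## 2 Flat Zeros and Continuous-Time Dynamics

### 2.1 From strong Lipschitz continuity to flatness

**Definition 2.1.** The *growth function* of $F$ at a zero $x^\star$ is $\omega(\rho)=\max_{x\in\mathbb B(x^\star,\rho)}\|F(x)\|$. For real $p\ge1$, we say that $F$ is *$p$-flat* at $x^\star$ with constant $L$ if $\omega(\rho)\le L\rho^p$ for all $\rho>0$.

Suppose that $F$ is $p$th-order Lipschitz continuous with constant $L$, where $p\ge2$, and that
$$F(x^\star)=0,\quad DF(x^\star)=0,\quad\dots,\quad D^{(p-1)}F(x^\star)=0. \tag{2.1}$$
Then Taylor's formula gives
$$\|F(x)\|\le L\|x-x^\star\|^p,\qquad \|DF(x)\|\le L\|x-x^\star\|^{p-1}. \tag{2.2}$$
Conversely, for such operators $p$-flatness with any constant implies (2.1).

**Proposition 2.2.** *Let $F$ be monotone and $p$th-order Lipschitz continuous, with $F(x^\star)=0$. Then (2.1) holds in each of the following cases:*

*(a) $F$ satisfies (1.1);*

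*(b) $p=3$ and $DF(x^\star)=0$.*

*Proof.* (a) Let $F(x)\ne0$, $\gamma=\min\{1,1/(4L)\}$ and $y=x-\gamma\|F(x)\|^{1/p-1}F(x)$. As in [LJ22], Taylor's formula and (1.1) give
$$\|F(y)-F(x)\|\le L\sum_{m=1}^p\frac{\gamma^m}{m!}\|F(x)\|\le\tfrac12\|F(x)\|.$$
Therefore
$$0\le\langle F(y),y-x^\star\rangle\le\tfrac32\|F(x)\|\,\|x-x^\star\|-\tfrac\gamma2\|F(x)\|^{1+1/p}.$$
So $\|F(x)\|\le(3/\gamma)^p\|x-x^\star\|^p$, which implies (2.1).

(b) The map $P(x)=\lim_{t\downarrow0}t^{-2}F(x^\star+tx)=\frac12D^{(2)}F(x^\star)[x]^2$ is monotone and even. Comparing the pairs $(x,y)$ and $(-x,-y)$ gives $\langle P(x)-P(y),x-y\rangle=0$. Taking $y=0$ gives $\langle P(x),x\rangle=0$, and hence $\langle P(x),y\rangle=-\langle P(y),x\rangle$. The left side is odd in $y$ and the right side is even in $y$, so $P=0$. ∎

**Remark 2.3.** Flatness gives no control of the constant in (1.1), even for polynomials. Let $F(x)=\|Ax\|^2A^\top Ax$ with $A=\operatorname{diag}(1,a)$ and $0<a\le1$. This operator is monotone, is third-order Lipschitz with $L=6$, and satisfies (2.1) at the origin. At $x=(a^2,1)$, the vector $F(x)$ is parallel to $(1,1)$ and has norm at most $3a^4$. Also $DF(x)\succeq a^2e_1e_1^\top$, so $\|DF(x)F(x)\|\ge\frac12a^2\|F(x)\|$. Thus (1.1) requires a constant of at least $a^{-2/3}/5$.

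### 2.2 Main results

The next lemma carries information from a neighborhood of $x^\star$ to every point of the space. Its proof follows [RFGS26, Section 3.2].

**Lemma 2.4.** *For all $x$ and all $\rho>0$,*
$$\rho\|F(x)\|\le\langle F(x),x-x^\star\rangle+\omega(\rho)\,(\|x-x^\star\|+\rho).$$

*Proof.* We may assume that $F(x)\neq0$. Put $y=x^\star+\rho F(x)/\|F(x)\|$. Then
$$\langle F(x),x-x^\star\rangle-\rho\|F(x)\|=\langle F(x),x-y\rangle\ge\langle F(y),x-y\rangle\ge-\omega(\rho)\|x-y\|,$$
and $\|x-y\|\le\|x-x^\star\|+\rho$. ∎

We first apply the lemma to the unaccelerated rescaled gradient flow of [WWJ16].

**Theorem 2.5.** *Let $F$ be $p$-flat at $x^\star$ with constant $L$, where $p>1$. Let $x(\cdot)$ solve $\dot x=-F(x)/\|F(x)\|^{1-1/p}$ with $x(0)=x_0$. For all $t>0$ before the trajectory reaches a zero of $F$,*
$$\|F(x(t))\|\le\Big(\frac{R^2(4LR)^{1/(p-1)}}{t}\Big)^{\frac{p(p-1)}{2p-1}}.$$

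*Proof.* After a change of time, the trajectory solves $\xi'=-F(\xi)$. By monotonicity, both $\|\xi(\tau)-x^\star\|$ and $\|\xi(\tau+h)-\xi(\tau)\|$ are nonincreasing in $\tau$. Hence $\|x(t)-x^\star\|\le R$, and $\|F(x(t))\|$ is nonincreasing.

Apply Lemma 2.4 at $x=x(t)$ with $\rho=(\|F(x)\|/(4LR))^{1/(p-1)}\le R$. This gives $\langle F(x),x-x^\star\rangle\ge\frac12\rho\|F(x)\|$, so
$$\frac{d}{dt}\|x-x^\star\|^2\le-(4LR)^{-\frac1{p-1}}\|F(x)\|^{\frac1p+\frac1{p-1}}.$$
Integrating over $[0,t]$ proves the claim. ∎

### 2.3 Discussion

For a rotation field, the flow in Theorem 2.5 cycles forever. This is the usual reason for adding extrapolation. Qualitatively, it is known that a monotone flow acts on its limit sets by affine isometries [DS73], and a nontrivial affine rotation is incompatible with a flat zero. Lemma 2.4 quantifies this obstruction.

The factor $\|x-x^\star\|$ in the lemma reflects the lack of symmetry. If $F$ is the gradient of a convex function, convexity lets us replace the last term by $\rho\,\omega(\rho)$. With $\rho\approx R/\sqrt k$, the two terms differ by a factor of order $\sqrt k$. We will show that this factor can be recovered, up to logarithms, for Lipschitz operators. It cannot be recovered for general continuous ones.

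## 3 Discrete-Time Algorithms

### 3.1 Algorithmic schemes

The first method follows the flow with steps of fixed length.

> **Algorithm 1 (normalized method).** Input: $x_0$, $R$ and $k\ge1$.
>
> For $i=0,\dots,k-1$: stop if $F(x_i)=0$, and otherwise set $x_{i+1}=x_i-\dfrac{R}{\sqrt k}\dfrac{F(x_i)}{\|F(x_i)\|}$.
>
> Output: the queried point with the smallest residue.

A weighted *average* of the values $F(x_i)$ can be about $\sqrt k$ times smaller than the individual values, but it need not be close to the value of $F$ at any point we know. The second method shrinks the cloud of query points while keeping this average almost fixed. Each stage restarts from the average point, subtracts the average value from $F$, and shortens the steps.

> **Algorithm 2 (recentered restart method).** Input: $x_0$, $R$, $\rho\in(0,R]$, $\epsilon>0$ and an integer $S\ge1$.
>
> Set $N=R/\rho$, $\sigma=100N\epsilon$, $n=\lceil(1000NS)^2\rceil$, $r_j=(3/4)^jR/\sqrt n$ and $u_0=0$.
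>
> For $j=0,\dots,S-1$:
>
> 1. Set $y_0=x_j$. For $i=0,\dots,n-1$, compute
> $$\lambda_i=\frac{r_j}{\sigma+\|F(y_i)-u_j\|},\qquad y_{i+1}=y_i-\lambda_i\,(F(y_i)-u_j).$$
> 2. With $\Lambda=\sum_{i<n}\lambda_i$, set
> $$x_{j+1}=\frac1\Lambda\sum_{i<n}\lambda_iy_i,\qquad u_{j+1}=\frac1\Lambda\sum_{i<n}\lambda_iF(y_i).$$
>
> Output: $x_S$.

The numerical constants are chosen to keep the proof short and have not been optimized.

### 3.2 Main results

**Theorem 3.1.** *The output $\bar x$ of Algorithm 1 satisfies $\|F(\bar x)\|\le4\sqrt k\,\omega(2R/\sqrt k)$. In particular, if $F$ is $p$-flat at $x^\star$ with constant $L$, then*
$$\|F(\bar x)\|\le2^{p+2}LR^p\,k^{-(p-1)/2}.$$

**Theorem 3.2.** *Suppose that $\omega(\rho)\le\epsilon$ for some $\rho\in(0,R]$ and $\epsilon>0$, and that $F$ is $M$-Lipschitz on $\mathbb B(x^\star,22R)$. With $S=\lceil4\log(2+MR/\epsilon)\rceil$, Algorithm 2 returns a point with $\|F(x_S)\|\le4\epsilon$ after*
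$$O\Big(\frac{R^2}{\rho^2}\log^3\Big(2+\frac{MR}{\epsilon}\Big)\Big)$$
*evaluations of $F$.*

**Corollary 3.3.** *Let $p\ge2$, and let $F$ be $p$th-order Lipschitz continuous with constant $L$ and satisfy (2.1). For every $k\ge2$, at most $k$ evaluations suffice to find a point $\bar x$ with*
$$\|F(\bar x)\|\le C_pLR^p\Big(\frac{\log^3k}{k}\Big)^{p/2}.$$

In the lower bounds, a *deterministic method with $k$ evaluations* knows $x_0$ and the constants of the problem class. It chooses each query, and then its output $\bar x$, as an arbitrary function of the values of $F$ seen so far. We make no linear span assumption.

**Theorem 3.4.** *Let $p\ge2$ be an integer, $L,R>0$, $k\ge1$ and $d\ge3k+2$. For every deterministic method with $k$ evaluations, there is a monotone $C^\infty$ operator $F$ on $\mathbb R^d$ such that:*

- *$F$ is $p$th-order Lipschitz continuous with constant $L$;*
- *$F$ vanishes on a neighborhood of some $x^\star\in\mathbb B(x_0,R)$;*
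- *the output satisfies $\|F(\bar x)\|\ge c_pLR^p\,k^{-p/2}$.*

**Theorem 3.5.** *Let $p\ge1$ be real, $L,R>0$, $k\ge1$ and $d\ge2k+3$. For every deterministic method with $k$ evaluations, there is a monotone operator $F$ on $\mathbb R^d$ such that:*

- *$F$ is Lipschitz continuous with constant $9^{k+1}LR^{p-1}$;*
- *$F$ is $p$-flat with constant $L$ at some $x^\star\in\mathbb B(x_0,R)$;*
- *the output satisfies $\|F(\bar x)\|\ge\frac{1}{6\cdot4^p}LR^p\,(k+1)^{-(p-1)/2}$.*

**Remark 3.6.** Suppose we know only that the Jacobian vanishes at one solution. For second-order Lipschitz operators, Theorem 3.4 shows that the rate $1/k$ cannot be improved. For third-order Lipschitz operators, Proposition 2.2(b), Corollary 3.3 and Theorem 3.4 show that the optimal rate is $k^{-3/2}$ up to logarithms.

**Remark 3.7.** The power $3$ of the logarithm in Theorem 3.2 cannot be replaced by a number below $1/p$, even for $p$-flat operators. To see this, let $\epsilon$ be one fifth of the lower bound in Theorem 3.5, and let $\rho=(\epsilon/L)^{1/p}$. Then $R^2/\rho^2\le C_pk^{1-1/p}$ and $\log(2+MR/\epsilon)\le C_pk$, yet $k$ evaluations do not suffice.

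## 4 Discrete-Time Convergence Analysis

### 4.1 Proof of Theorem 3.1

We may assume that no zero is found. Put $r=R/\sqrt k$ and $a_i=\langle F(x_i),x_i-x^\star\rangle/\|F(x_i)\|\ge0$. Then
$$\|x_{i+1}-x^\star\|^2=\|x_i-x^\star\|^2-2ra_i+r^2.$$
Summing shows that $\|x_i-x^\star\|\le\sqrt2R$ for all $i\le k$, and that $a_i\le r$ for some $i<k$. For this index, Lemma 2.4 with $\rho=2r$ gives $r\|F(x_i)\|\le\omega(2r)(\sqrt2R+2r)$. The claim follows because $\sqrt{2k}+2\le4\sqrt k$. ∎

### 4.2 Proof of Theorem 3.2

We associate with stage $j$ the Lyapunov function
$$\mathcal E_{j+1}=\frac1\Lambda\sum_{i<n}\lambda_i\langle F(y_i),y_i-x_{j+1}\rangle.$$
It measures how far the pair $(x_{j+1},u_{j+1})$ is from the graph of $F$, in the following standard sense [BSS99].

**Lemma 4.1.** *For $j\ge1$, we have $\mathcal E_j\ge0$ and $\langle F(z)-u_j,z-x_j\rangle\ge-\mathcal E_j$ for all $z$.*

*Proof.* Average the inequalities $\langle F(z)-F(y_i),z-y_i\rangle\ge0$ over stage $j-1$ with weights $\lambda_i/\Lambda$. The result is $\langle F(z)-u_j,z-x_j\rangle+\mathcal E_j\ge0$. Taking $z=x_j$ gives $\mathcal E_j\ge0$. ∎

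The next lemma does not use the continuity of $F$.

**Lemma 4.2.** *If $\omega(\rho)\le\epsilon$, then for $0\le j\le S$,*
$$\|x_j-x_0\|\le20R\big(1-(3/4)^j\big),\qquad\|u_j\|\le j\epsilon/S,\qquad \mathcal E_j\le12\sigma r_j\ \text{ if }j\ge1.$$

*Proof.* The case $j=0$ is clear. Assume the claim for some $j<S$, and consider stage $j$. Write $r=r_j$ and $g_i=F(y_i)$. Since $\lambda_i(\sigma+\|g_i-u_j\|)=r$, we have
$$\bar\sigma:=\frac{nr}{\Lambda}=\sigma+\frac1\Lambda\sum_{i<n}\lambda_i\|g_i-u_j\|. \tag{4.1}$$
In particular, $\Lambda\le nr/\sigma$. We first express all the estimates in terms of $\bar\sigma$, and then prove that $\bar\sigma\le2\sigma$.

Every step has length at most $r$. Hence, for any $z$,
$$\|y_{i+1}-z\|^2\le\|y_i-z\|^2-2\lambda_i\langle g_i-u_j,y_i-z\rangle+r^2. \tag{4.2}$$
Sum this with $z=x_{j+1}$ and use $\sum_i\lambda_i(y_i-x_{j+1})=0$ to get
$$2\Lambda\mathcal E_{j+1}\le\|x_{j+1}-x_j\|^2+nr^2. \tag{4.3}$$

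If $j=0$, then $u_0=0$ and $nr^2=R^2$. So (4.2) with $z=x^\star$ gives $\|y_i-x^\star\|\le\sqrt2R$, and thus $\|y_i-x_0\|^2\le6nr^2$. By convexity and (4.3),
$$\mathcal E_1\le\tfrac72r\bar\sigma. \tag{4.4}$$

If $j\ge1$, put $\Lambda_i=\sum_{l<i}\lambda_l$. Then (4.2) with $z=x_j$ and Lemma 4.1 give
$$\|y_i-x_j\|^2\le2\mathcal E_j\Lambda_i+nr^2\le25nr^2.$$
Since $\sum_i\lambda_i\Lambda_i\le\Lambda^2/2$, convexity yields $\|x_{j+1}-x_j\|^2\le\mathcal E_j\Lambda+nr^2\le13nr^2$. By (4.3),
$$\mathcal E_{j+1}\le\tfrac12\mathcal E_j+r\bar\sigma\qquad\text{and}\qquad\mathcal E_{j+1}\le7r\bar\sigma. \tag{4.5}$$

In both cases, $\|y_i-x_j\|\le5\sqrt n\,r=5R(3/4)^j$ for $0\le i\le n$. This proves the bound on $\|x_{j+1}-x_0\|$, and it places $x_{j+1}$ and all the $y_i$ in $\mathbb B(x^\star,21R)$. It also gives
$$\|u_{j+1}-u_j\|=\frac{\|y_n-y_0\|}{\Lambda}\le\frac{5\bar\sigma}{\sqrt n}. \tag{4.6}$$

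Now average Lemma 2.4 over the points $y_i$. Using $r\le R/\sqrt n$, $\|u_j\|\le\epsilon$ and (4.4)–(4.6), we obtain
$$
\begin{aligned}
\frac\rho\Lambda\sum_{i<n}\lambda_i\|g_i\|
&\le\mathcal E_{j+1}+\langle u_{j+1},x_{j+1}-x^\star\rangle+22R\epsilon\\
&\le\frac{7R\bar\sigma}{\sqrt n}+21R\Big(\epsilon+\frac{5\bar\sigma}{\sqrt n}\Big)+22R\epsilon
=R\Big(43\epsilon+\frac{112\bar\sigma}{\sqrt n}\Big).
\end{aligned}
$$
Substituting this into (4.1) gives
$$\bar\sigma\le\sigma+44N\epsilon+\frac{112N}{\sqrt n}\bar\sigma\le1.44\,\sigma+0.112\,\bar\sigma.$$
Hence $\bar\sigma\le2\sigma$. By (4.6), $\|u_{j+1}-u_j\|\le10\sigma/\sqrt n\le\epsilon/S$. By (4.4) or (4.5), $\mathcal E_{j+1}\le8\sigma r\le12\sigma r_{j+1}$. This closes the induction. ∎

**Proof of Theorem 3.2.** Let $\delta=(3/4)^SR$. The choice of $S$ ensures that $M\delta\le\epsilon$. Lemma 4.2 gives $\|u_S\|\le\epsilon$ and $\mathcal E_S\le12\sigma\delta/\sqrt n\le2\epsilon\delta$.

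Choose a unit vector $v$ with $\langle F(x_S),v\rangle=\|F(x_S)\|$, and put $z=x_S-\delta v\in\mathbb B(x^\star,22R)$. By Lemma 4.1, $\langle F(z)-u_S,v\rangle\le\mathcal E_S/\delta$. Therefore
$$\|F(x_S)\|\le\|F(x_S)-F(z)\|+\|u_S\|+\mathcal E_S/\delta\le4\epsilon.$$
The number of evaluations is $nS=O(N^2S^3)$. ∎

**Proof of Corollary 3.3.** For $N\ge1$, (2.2) lets us apply Theorem 3.2 with $\rho=R/N$, $\epsilon=LR^pN^{-p}$ and $M=L(22R)^{p-1}$. The cost is at most $C_pN^2\log^3(2+N)$.

Take $N=c_p(k/\log^3k)^{1/2}$ with $c_p$ small enough. If $N\ge1$, the cost is at most $k$ and the residue is at most $4LR^pN^{-p}$. If $N<1$, the point $x_0$ already satisfies this bound. ∎

## 5 Lower Bounds

We may assume that $x_0=0$. Both proofs use the resisting oracle of [NY83], in the form given in [CDHS20]. From a monotone operator $G$ on $\mathbb R^\ell$, with $\ell\ge k+1$, we form the monotone operator
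$$F(x)=\alpha\,U\,G(\beta U^\top x). \tag{5.1}$$
Here $\alpha,\beta>0$ are fixed in advance, and $U\in\mathbb R^{d\times\ell}$ has orthonormal columns $U_1,\dots,U_\ell$.

Denote the queries by $q_1,\dots,q_k$ and the output by $q_{k+1}$. Once $q_t$ is announced, we choose $U_t$ orthogonal to $q_1,\dots,q_t$ and to the earlier columns. The columns after $U_{k+1}$ are also chosen orthogonal to all the $q_t$. This is possible when $d\ge\ell+k+1$, and it ensures that
$$U^\top q_t\in E_{t-1}\qquad(1\le t\le k+1). \tag{5.2}$$
Whenever $G(\beta U^\top q_t)\in E_t$, the answer $F(q_t)$ depends only on columns that have already been chosen.

### 5.1 Proof of Theorem 3.4

**Lemma 5.1.** *For every $k\ge1$, there are a monotone $C^\infty$ operator $G$ on $\mathbb R^{2k+1}$ and a point $x^\star$ with $\|x^\star\|=\sqrt2$ such that:*

1. *$G$ vanishes on a neighborhood of $x^\star$;*
2. *$\|D^{(p)}G(x)\|\le C_pk^{p/2-1}$ for all $x$ and all integers $p\ge2$;*
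3. *$G(E_i)\subseteq E_{i+1}$ for $0\le i\le k$;*
4. *$\|G(x)\|\ge1/(80k)$ for all $x\in E_k$.*

On the part of $E_k$ near the origin, $G$ will be a standard affine chain. The difficulty is to switch off its nonsymmetric linear part near $x^\star$ while keeping monotonicity and revealing nothing about $x^\star$. We do this along one extra coordinate, which the method never sees.

*Proof.* Fix a nondecreasing $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,1]$, $\zeta=1$ on $[2,\infty)$ and $\int_1^2\zeta=\frac12$. Its primitive $\eta(t)=\int_{-\infty}^t\zeta$ is convex and nondecreasing. It vanishes for $t\le1$ and equals $t-\frac32$ for $t\ge2$.

Call a smooth map $P$ *locally monotone* if $\langle DP(z)\xi,\xi\rangle\ge0$ for all $\xi$ and all $z$ in its domain. On convex domains this is equivalent to monotonicity. If $P$ is locally monotone and $\chi\ge0$ is a smooth cutoff supported in its domain, the product rule shows that
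$$\chi P+\nabla\Psi\ \text{ is locally monotone whenever }\ \nabla^2\Psi\succeq\|\nabla\chi\|\,\|P\|\,I. \tag{5.3}$$

Let $n=2k$ and $\mu=1/(4k)$. In Steps 1–3 we write $z=(w,s)\in\mathbb R^n\times\mathbb R$ and $r=\|z\|$, and we work in the region $r\le6$. We say that a map has *order $a$* on a set if its $j$th derivative is bounded there by $C_jr^{a-j}$ for every $j\ge0$. Orders add under products. The function $r$ has order $1$, and fixed smooth functions of $s/r$ have order $0$. None of the constants depends on $n$.

*Step 1: a chain that fades as $s\downarrow0$.* Let $T$ be the shift on $\mathbb R^n$, with $Te_i=e_{i+1}$ for $i<n$ and $Te_n=0$. The matrix $B=(I-T)(I+T)^{-1}$ is monotone, because
$$\langle(I-T)y,(I+T)y\rangle=\|y\|^2-\|Ty\|^2\ge0.$$
For $m>0$, put $V(m)=I-m(B+mI)^{-1}$. Then $V(1)=\frac12(I-T)$. Since $\|(B+mI)^{-1}\|\le1/m$, we also have $\|V^{(j)}(m)\|\le C_jm^{-j}$.

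Let $\phi(s)=\frac23(2s-\eta(2s))$. This function is concave, with $\phi(1)=1$ and $\phi'(1)=0$, and it satisfies $\min\{s,1\}\le\phi(s)\le\frac43s$ for $s>0$. On the half-space $s>0$, define
$$F_0(w,s)=\big(\phi(s)v,\ -\tfrac12\phi'(s)\|v\|^2\big),\qquad\text{where } v=V(\phi(s))w.$$

As a function of $(v,s)$, the right side is the saddle operator of the convex-concave function $\frac12\phi(s)\|v\|^2$, so it is monotone in $(v,s)$. Moreover, $y=w-v$ satisfies $By=\phi(s)v$. For two points $z$ and $\tilde z$, it follows that
$$\langle F_0(z)-F_0(\tilde z),z-\tilde z\rangle=\langle F_0(z)-F_0(\tilde z),(v-\tilde v,s-\tilde s)\rangle+\langle B(y-\tilde y),y-\tilde y\rangle\ge0.$$
Thus $F_0$ is monotone. It satisfies $F_0(w,1)=(\frac12(I-T)w,0)$.

On the sector $s\ge r/24$, the function $\phi(s)$ has order $1$ and is at least $r/24$, while $\phi'(s)$ has order $0$. By the chain rule, $V(\phi(s))$ has order $0$. Hence $v$ has order $1$, and $F_0$ has order $2$ on this sector.

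*Step 2: extension to all directions.* Put
$$\chi_1=\zeta(24s/r),\qquad g=\Gamma(r,s):=r\,\eta(3-12s/r).$$
Regard $r>0$ and $s$ as independent variables for a moment. Then $\Gamma$ is convex, being a perspective of $\eta$ composed with a linear map. Its partial derivative $\partial_r\Gamma=\eta+12(s/r)\eta'$ is nonnegative for $s\ge0$ and equals $\frac32$ for $s\le0$. Since $r=\|z\|$ is convex, we get $\nabla^2g\succeq0$ for $z\ne0$. As $g\ge0$, also $\nabla^2(g^3)\succeq0$.

The gradient of $\chi_1$ is supported in the set $r/24\le s\le r/12$. There, $g=\frac32r-12s\ge r/2$ and $\|\nabla g\|\le14$. Split a vector $\xi$ into its components $\xi_\parallel$ along $z$ and $\xi_\perp$ orthogonal to $z$. Since $\langle\nabla g,z/r\rangle=g/r\ge\frac12$, we have $\|\xi_\parallel\|\le2|\langle\nabla g,\xi\rangle|+28\|\xi_\perp\|$. Hence, on this set,
$$\langle\nabla^2(g^3)\xi,\xi\rangle=6g\langle\nabla g,\xi\rangle^2+\frac{9g^2}{2r}\|\xi_\perp\|^2\ge cr\|\xi\|^2,$$
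while $\|\nabla\chi_1\|\,\|F_0\|\le Cr$. By (5.3), for a large absolute constant $K_1$, the map
$$F_1=\chi_1F_0+K_1\nabla(g^3)$$
is locally monotone on $0<r\le6$. It has order $2$, and it coincides with $F_0$ where $s\ge r/6$.

*Step 3: flattening at the origin.* Let $\rho=c_0\sqrt\mu$, where the absolute constant $c_0\le1/36$ is fixed below. Define
$$\chi_2=\zeta\Big(\frac r{3\rho}\Big),\qquad\psi=\rho\,\eta\Big(\sqrt{\tfrac12(1+r^2/\rho^2)}\Big),\qquad\Psi=\psi+\eta(32\|w\|^2-\psi).$$
The function $\psi$ is smooth and convex, vanishes for $r\le\rho$, and satisfies $0\le\psi\le r$. For $3\rho\le r\le6\rho$ it equals $\sqrt{(\rho^2+r^2)/2}-\frac32\rho$, so $\nabla^2\psi\succeq(c/\rho)I$ there.

The function $\Psi$ is convex, because $(a,b)\mapsto a+\eta(b-a)$ is convex and nondecreasing in each argument. By scaling, $\|D^{(j)}\psi\|\le C_j\rho^{1-j}$ for $j\ge1$, and the chain rule gives the same bounds for $\Psi$ on $r\le6$. Furthermore,
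$$\Psi=\psi\ \text{ if } r\le\tfrac16,\qquad\nabla\Psi=(64w,0)\ \text{ if }\|w\|\ge\tfrac12\text{ and }r\le6.$$

The gradient of $\chi_2$ is supported in the annulus $3\rho\le r\le6\rho$. On this annulus, $\Psi=\psi$ and $\|\nabla\chi_2\|\,\|F_1\|\le C\rho$. Since $\mu/\rho=\rho/c_0^2$, condition (5.3) holds for
$$F_2=\chi_2F_1+\frac\mu{64}\nabla\Psi$$
once $c_0$ is small enough. The map $F_2$ is therefore smooth and monotone on the whole ball $r\le6$, and it vanishes for $r\le\rho$. The bounds above give
$$\|D^{(j)}F_2\|\le C_j\max\{1,\rho^{2-j}\}\qquad(j\ge0). \tag{5.4}$$
Finally, with $A=\frac12(I-T)+\mu I$,
$$F_2(w,1)=(Aw,0)\qquad\text{if }\|w\|\ge\tfrac12\text{ and }\|(w,1)\|\le6. \tag{5.5}$$

*Step 4: translation and extension to the whole space.* Let $\theta=1/(1+2\mu)$, and let $y^\star$ be the unit vector proportional to $(1,\theta,\dots,\theta^{n-1})$. Then $Ay^\star$ is a multiple of $e_1$. Put $x^\star=(y^\star,-1)$ and
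$$\chi_3(x)=1-\zeta(\|x\|-2),\qquad\Theta(x)=\eta(\|x\|^2/4),$$
and define
$$G(x)=\chi_3(x)F_2(x-x^\star)+K_2\nabla\Theta(x).$$

The cutoff $\chi_3$ equals $1$ for $\|x\|\le3$ and vanishes for $\|x\|\ge4$, so $\|x-x^\star\|<6$ on its support. The function $\Theta$ is convex. Its gradient is a multiple of $x$, equal to $0$ for $\|x\|\le2$ and to $x/2$ for $\|x\|\ge3$. By (5.3) and (5.4), $G$ is monotone for a large absolute constant $K_2\ge1$. Property 1 is immediate. Property 2 follows from (5.4), since $\rho^{2-p}\le C_pk^{p/2-1}$.

Now let $x=(y,0)\in E_k$ and $w=y-y^\star$, so that $x-x^\star=(w,1)$. Since $\theta^{2k}\ge e^{-4\mu k}=e^{-1}$, we have
$$\|w\|^2\ge\sum_{i>k}(y_i^\star)^2=\frac{\theta^{2k}}{1+\theta^{2k}}\ge\frac14.$$
By (5.5), $G(x)=\chi_3(x)(Ay-Ay^\star,0)+K_2\nabla\Theta(x)$. This proves Property 3.

For Property 4, note that both terms of $G(x)$ have a nonnegative inner product with $x-x^\star$. If $\|x\|\le3$, then
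$$5\|G(x)\|\ge\langle G(x),x-x^\star\rangle\ge\langle Aw,w\rangle\ge\mu/4,$$
so $\|G(x)\|\ge1/(80k)$. If $\|x\|\ge3$, then
$$\tfrac32\|x\|\,\|G(x)\|\ge\langle G(x),x-x^\star\rangle\ge\tfrac12\langle x,x-x^\star\rangle\ge\tfrac34\|x\|,$$
so $\|G(x)\|\ge\frac12$. ∎

**Proof of Theorem 3.4.** Use (5.1) with $G$ from Lemma 5.1 and
$$\beta=\sqrt2/R,\qquad\alpha=L\beta^{-p}k^{1-p/2}/C_p,$$
where $C_p$ is the constant in Property 2. Property 3 makes the resisting oracle well defined. We have $\|D^{(p)}F\|\le L$, and $F$ vanishes near the point $Ux^\star/\beta$, whose norm is $R$. By (5.2) and Property 4,
$$\|F(q_{k+1})\|\ge\frac{\alpha}{80k}=c_pLR^pk^{-p/2}.\qquad∎$$

### 5.2 Proof of Theorem 3.5

*The operator.* Let $n=k+1$ and $\rho=n^{-1/2}$. For offsets $b\in[\rho,2\rho]^n$, to be chosen later, define
$$h(y)=\Big(\max_{1\le i\le n}(y_i+b_i)\Big)_+\qquad(y\in\mathbb R^n).$$
Select the subgradient $h'(y)=0$ if $h(y)=0$, and otherwise $h'(y)=e_i$ for a maximizing index $i$.

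Write the points of $\mathbb R^{n+1}$ as $x=(y,s-2)$, and set
$$\Phi(y,s)=\max_{0\le\tau\le1}\Big\{\tau h(y)-\tfrac12(\tau-s)_+^2\Big\}.$$
The expression in braces is convex in $y$, and it is differentiable and jointly concave in $(\tau,s)$. Hence $\Phi$ is convex-concave. The maximum is attained at the projection $\bar\tau$ of $s+h(y)$ onto $[0,1]$. It follows that $\bar\tau h'(y)$ is a subgradient of $\Phi$ in $y$ and that $(\bar\tau-s)_+$ is a supergradient in $s$. Therefore
$$H(x)=\big(\bar\tau h'(y),\,-(\bar\tau-s)_+\big)$$
is monotone.

Let $x^\star=(-3\rho,\dots,-3\rho,\ \rho-2)$, so that $\|x^\star\|\le4$, and put $\Delta=\|x-x^\star\|$. If $\Delta\le\rho$, then $h(y)=0$ and $s\ge0$, so $H(x)=0$. If $\Delta>\rho$, then $h(y)\le\Delta$ and $|s|\le2\Delta$. In that case $\bar\tau\le3\Delta$ and $(\bar\tau-s)_+\le5\Delta$, so $\|H(x)\|\le6\Delta$. In both cases,
$$\|H(x)\|\le6\rho^{1-p}\|x-x^\star\|^p. \tag{5.6}$$

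Put $\delta_t=3^{-t}\rho/n$ and $\lambda=\delta_n/2$. Let $G$ be the Yosida approximation, with parameter $\lambda$, of a maximal monotone extension of $H$. We use the following standard facts [Bre73, Chapter II]:

- $G$ is monotone and $1/\lambda$-Lipschitz;
- $\|G(x)\|\le\|H(x)\|$ for all $x$;
- $G(x)=v$ whenever $H(x-\lambda v)=v$.

Define $F$ by (5.1) with $\beta=4/R$ and $\alpha=L\rho^{p-1}/(6\beta^p)$. By (5.6), $F$ is $p$-flat with constant $L$ at $Ux^\star/\beta\in\mathbb B(0,R)$. Its Lipschitz constant is at most $\alpha\beta/\lambda\le3^nn^{3/2}LR^{p-1}\le9^nLR^{p-1}$.

*The offsets.* Start with $b_i=\rho(2-i/n)$. At step $t=1,\dots,n$, (5.2) gives $\beta U^\top q_t=(y,0)$ with $y_i=0$ for $i\ge t$. Let $i_t$ maximize $y_i+b_i$ for the current offsets. Increase $b_{i_t}$ by $2\delta_t$, and answer $\alpha U_{i_t}$.

By induction, the offsets with index at least $t$ are unchanged before step $t$, so they are strictly decreasing in the index. Hence $i_t\le t$, and the column $U_{i_t}$ is available. The increases made after step $t$ sum to less than $\delta_t$, and all the increases together sum to less than $\rho/n$. Thus the final offsets lie in $[\rho,2\rho]$. At the point $y$ of step $t$, they satisfy
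$$y_{i_t}+b_{i_t}\ge\rho,\qquad y_{i_t}+b_{i_t}\ge y_i+b_i+\delta_t\quad(i\ne i_t).$$

Since $\lambda<\delta_t<\rho$, we get $h'(y-\lambda e_{i_t})=e_{i_t}$. Here $s=2$ and $\bar\tau=1$, so $H(y-\lambda e_{i_t},0)=(e_{i_t},0)$. It follows that $G(y,0)=(e_{i_t},0)$. Every answer therefore agrees with the final operator $F$, and
$$\|F(q_{k+1})\|=\alpha=\frac{LR^p}{6\cdot4^p}(k+1)^{-(p-1)/2}.\qquad∎$$

## 6 Conclusions

Flatness at a single zero accelerates first-order methods for monotone equations globally and independently of the dimension. Together with $p$th-order Lipschitz continuity, it gives the exponent $p/2$ that Lin and Jordan obtained from a condition at every point. This exponent is optimal under flatness. With no prescribed modulus of continuity, the optimal exponent is $(p-1)/2$.

A factor $\log^{3p/2}k$ still separates Corollary 3.3 from Theorem 3.4. Remark 3.7 shows that a logarithm is needed for general Lipschitz operators, but we do not know whether one is needed in the $p$th-order Lipschitz class. Our lower bounds cover deterministic methods in dimension $\Omega(k)$, and they concern the flat class rather than the smaller class defined by (1.1). Extensions to randomized methods and to constrained problems remain open.
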